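# Among hypotheses on the density of regression errors, only those on the variance are universally testable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the regression error $\epsilon=Y-\mathbf E\{Y|X\}$ has a density $f$. We assume neither smoothness of the regression function nor independence of $\epsilon$ and $X$. We determine all sets $A$ of densities for which $f\in A$ can be tested against $f\notin A$ from i.i.d. data, with error probability tending to zero for each fixed distribution. If $Y$ is assumed to be bounded, or to have a finite moment of order $p>2$, these are exactly the sets whose indicator is a right-continuous function of the error variance. If only a moment of order $1\le p\le2$ is assumed, no nontrivial set is testable. For independent errors and $1<p<\infty$ we obtain a different exact criterion. Finally, let $p>2$ and let the error variance be known to lie in a set $V$. Then a universally $L_1$-consistent estimate of $f$ exists if and only if no point of $V$ is the limit of a strictly decreasing sequence in $V$. In particular, one exists when the variance is known.

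*AMS classification:* Primary 62G10; secondary 62G07, 62G20.

*Key words and phrases:* Discernibility, goodness of fit, nonparametric regression, residual variance, residuals, universal consistency.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$ and $\mathbf E|Y|<\infty$. Put
$$m(x)=\mathbf E\{Y|X=x\},\qquad \epsilon=Y-m(X),$$
and suppose that $\epsilon$ has a density $f$. We ask which questions about $f$ can be answered from
$$\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$$
when $m$ and the law $\mathbf P_X$ of $X$ are arbitrary.

A *test* for a set $A$ of densities is a sequence of measurable functions $\varphi_n(\mathcal D_n)\in[0,1]$, read as the probability of deciding that $f\in A$. It is *consistent* on a class of distributions if $\mathbf E\varphi_n\to 1_A(f)$ for each member of the class, and *strongly consistent* if $\varphi_n\to1_A(f)$ a.s. No uniformity and no rate are required.

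For smooth $m$, much of classical inference carries over from errors to residuals. See Akritas and Van Keilegom (2001) and Efromovich (2005) for estimation, Dette, Kusi-Appiah and Neumeyer (2002) for tests of symmetry, and Khmaladze and Koul (2009) for goodness of fit.

Devroye, Felber, Kohler and Krzyżak (2012) showed that smoothness is not needed to estimate $f$ when $\epsilon$ is independent of $X$: the kernel estimate built on the residuals of any strongly consistent regression estimate is strongly $L_1$-consistent. They showed that this can fail for dependent errors, and asked whether a suitable regression estimate repairs it. Györfi and Walk (2012) weakened independence to the existence of conditional densities. Bott, Devroye and Kohler (2013) studied data with arbitrary vanishing measurement errors. In that model no density estimate is always consistent, but the kernel estimate is consistent if the errors are small relative to the bandwidth.

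For directly observed data there is a general theory of testable hypotheses; see Le Cam and Schwartz (1960), Cover (1973), Dembo and Peres (1994) and Devroye and Lugosi (2002). Every weakly closed hypothesis is testable there, including normality, symmetry and unimodality. In regression, the impossibility results of Barber (2020), Lee and Barber (2021) and Müller, Luo and Barber (2025) concern procedures that are valid uniformly at a fixed sample size. Sutherland (2026) studies pointwise testability of conditional independence. To our knowledge, the testable hypotheses on the regression error have not been determined.

Our main result determines them. Under a moment condition of order greater than two, a testable hypothesis can involve nothing but the variance of $f$, and must depend on it right-continuously. Under a moment condition of order between one and two, only the trivial hypotheses are testable. No regularity of $A$ is assumed, and the result persists in models in which $f$ can be estimated consistently in $L_1$. In form it resembles the theorem of Ornstein and Weiss (2007) that entropy is the only finitely observable invariant of ergodic processes.

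Two further theorems describe the effect of prior knowledge. One characterizes the testable hypotheses for independent errors. The other shows, for moments of order greater than two, exactly what must be known about the variance to make density estimation and tests of all closed hypotheses possible. It also settles the question of Devroye et al. (2012). Section 2 introduces the procedures, Section 3 states the results, and Section 4 proves them.

## 2 Definition of the estimates

For $1\le p\le\infty$ let $\mathcal P_p$ be the class of distributions of $(X,Y)$ for which $Y\in L_p$ and $\epsilon$ has a density. The possible error densities form the set $\mathcal F_p$ of densities with mean zero and finite $p$-th moment (bounded support if $p=\infty$).

We write $\sigma^2(f)=\int y^2f(y)\,dy$, and $\|\cdot\|$ for the norm of $L_1(\mathbb R)$. For a law $G$ on $\mathbb R$, $|G|_p$ is the $L_p$ norm of a random variable with law $G$. The Lévy distance, which metrizes weak convergence, is denoted by $d_L$. A subset of $\mathcal F_p$ is called *closed* if it is relatively closed in $(\mathcal F_p,d_L)$.

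Fix nested Borel partitions $\Pi_1,\Pi_2,\dots$ of $\mathbb R^d$ that generate the Borel sets, where $\Pi_n$ has at most $1+\log n$ cells. Truncate $Y_1,\dots,Y_n$ at $\pm\log n$. Let $m_n(x)$ be the average of the truncated responses whose $X_i$ lies in the cell of $\Pi_n$ containing $x$; an empty average is zero. Any other estimate satisfying Lemma 1(a) below would serve equally well.

Put $n'=\lfloor n/2\rfloor$ and $n''=n-n'$, and define
$$\hat\epsilon_j=Y_{n'+j}-m_{n'}(X_{n'+j}),\qquad S_n=\frac1{n''}\sum_{j=1}^{n''}\min\{\hat\epsilon_j^2,n^{1/4}\}+\frac1{\log n}.$$
Thus $S_n$ is a sample-splitting estimate of the residual variance (cf. Devroye, Schäfer, Györfi and Walk (2003)) with a deliberate upward bias.

If the variance is known to lie in $V\subseteq(0,\infty)$, set
$$v_n=\sup\big(\{0\}\cup\{v\in V:v\le S_n\}\big),\qquad R_n=S_n-v_n+\frac1{\log n},\qquad H_n=\frac1{\lceil R_n^{-1/4}\rceil}.$$
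For an arbitrary density $K$ let
$$f_n(y)=\frac1{n''H_n}\sum_{j=1}^{n''}K\Big(\frac{y-\hat\epsilon_j}{H_n}\Big).$$
This is the estimate of Devroye et al. (2012) with a data-dependent bandwidth.

## 3 Main results

**Theorem 1.** *Let $1\le p\le\infty$ and $A\subseteq\mathcal F_p$.*

*(a) If $p>2$, then $A$ has a consistent test on $\mathcal P_p$ if and only if*
$$A=\{f\in\mathcal F_p:\sigma^2(f)\in B\}$$
*for a set $B\subseteq(0,\infty)$ whose indicator is right-continuous. In that case $1_B(S_n)$ is a strongly consistent test.*

*(b) If $p\le2$, then $A$ has a consistent test on $\mathcal P_p$ if and only if $A=\emptyset$ or $A=\mathcal F_p$.*

*The conditions remain necessary if consistency is required only when $X$ is uniform on $[0,1]^d$ and $(X,Y)$ has a density.*

**Remark 1.** For $p>2$ the hypothesis $\sigma^2<1$ is testable and $\sigma^2\le1$ is not. Symmetry, unimodality, log-concavity and, for $p<\infty$, normality of the error are not testable. Neither is $\mathbf P\{|\epsilon|>1\}<0.05$, nor its version with $\le$.

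Allowing a positive asymptotic level does not help. Suppose that $\limsup\mathbf E\varphi_n\le\alpha$ for $f\notin A$ and $\liminf\mathbf E\varphi_n\ge\beta$ for $f\in A$, where $\alpha<\beta$. Average the test over $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$ and compare the result with $(\alpha+\beta)/2$. By Hoeffding's inequality this test is consistent.

**Remark 2.** The role of the variance can be explained as follows. An undetected component of $m$ of size $a$ raises the apparent error variance by $a^2$. If the conditional error law oscillates together with that component, it can move the apparent error density by order $a$ in the directions that preserve mass, mean and variance (Lemma 5). The proof deduces that the boundary of a testable hypothesis cannot cut through a level set of the variance.

Independence rules out this mechanism. Let $\mathcal P_p^{\rm ind}$ consist of the members of $\mathcal P_p$ for which $\epsilon$ and $X$ are independent.

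**Theorem 2.** *Let $1<p<\infty$ and $A\subseteq\mathcal F_p$. Then $A$ has a consistent test on $\mathcal P_p^{\rm ind}$ if and only if there are closed sets $D_1,D_2,\ldots\subseteq\mathcal F_p$, each contained in $A$ or disjoint from $A$, with the following property: for every $f\in\mathcal F_p$ there are $j$ and $r>0$ such that*
$$f*G\in D_j\quad\text{for all laws $G$ with mean zero and } |G|_p\le r. \tag{1}$$
*The test can then be chosen strongly consistent. In particular, a closed set $A$ is testable on $\mathcal P_p^{\rm ind}$ if and only if each $f\in A$ satisfies (1) for some $r>0$ with $A$ in place of $D_j$.*

**Remark 3.** The hypotheses "$f\le 1$" and "no interval of length two has error probability above $0.95$" are closed and stable under convolution. They are therefore testable for independent errors, although by Theorem 1 they are not testable in general.

Normality and symmetry remain untestable: convolve a normal density with a small centered two-point law whose third moment is nonzero. So do unimodality and log-concavity: convolve the uniform density on $[-1,1]$ with a law that has equal small masses at $\pm3$ and the rest at $0$.

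The last result shows that ignorance of the variance is the only obstacle to estimating $f$ and to testing closed hypotheses. It needs neither independence nor conditional densities.

**Theorem 3.** *Let $2<p\le\infty$ and $V\subseteq(0,\infty)$, and let $\mathcal P_p(V)$ consist of the members of $\mathcal P_p$ with $\sigma^2(f)\in V$. The following are equivalent.*

*(i) No point of $V$ is the limit of a strictly decreasing sequence in $V$.*

*(ii) The estimate $f_n$ of Section 2 satisfies $\|f_n-f\|\to0$ a.s. on $\mathcal P_p(V)$.*

*(iii) Some estimate $\tilde f_n$ satisfies $\|\tilde f_n-f\|\to0$ in probability on $\mathcal P_p(V)$.*

*(iv) Every closed $A\subseteq\mathcal F_p$ has a strongly consistent test on $\mathcal P_p(V)$.*

*(v) Symmetry of $f$ has a consistent test on $\mathcal P_p(V)$.*

**Remark 4.** Taking $V=(0,\infty)$ gives a negative answer to the question in Remark 2 of Devroye et al. (2012), for every estimate and already for bounded $Y$. On the other hand, if $p>2$ and the variance is known, their estimate with bandwidth $H_n$ is strongly consistent whenever $f$ exists. The order in (i) matters: $V=\{1\}\cup\{1-1/k:k\ge2\}$ permits consistent estimation, and $V=\{1\}\cup\{1+1/k:k\ge2\}$ does not.

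## 4 Proofs

### 4.1 Auxiliary results

Put $r_n=\int|m_{n'}-m|^2\,d\mathbf P_X$. "Eventually" means almost surely for all large $n$.

**Lemma 1.** *(a) If $1\le p<\infty$ and $Y\in L_p$, then $\int|m_n-m|^p\,d\mathbf P_X\to0$ a.s.*

*(b) If $Y\in L_p$ for some $p>2$, then eventually*
$$\sigma^2(f)+r_n\le S_n\le\sigma^2(f)+r_n+2/\log n .$$

*Proof.* (a) Let $Y^{(n)}$ be $Y$ truncated at $\pm\log n$, and let $\bar m_n$ be its conditional mean on the cells of $\Pi_n$. Then $\bar m_n\to m$ in $L_p(\mathbf P_X)$, by martingale convergence and because $Y^{(n)}\to Y$ in $L_p$.

By Hoeffding's inequality and the Borel–Cantelli lemma, eventually the empirical means of $1_C(X)$ and $Y^{(n)}1_C(X)$ are within $n^{-1/3}$ of their expectations for all $C\in\Pi_n$. Hence $|m_n-\bar m_n|=O(n^{-1/6}\log n)$ on cells of probability at least $n^{-1/6}$. The other cells have total probability at most $n^{-1/6}(1+\log n)$, and on them $|m_n-\bar m_n|\le2\log n$.

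(b) We may take $p<\infty$. Given $\mathcal D_{n'}$, the residuals are i.i.d. with second moment $\sigma^2(f)+r_n$. By (a), their $p$-th moments are a.s. bounded in $n$. Truncation therefore lowers the conditional mean of $\hat\epsilon_j^2$ by $O(n^{-(p-2)/8})$. By Hoeffding's inequality, the average in $S_n$ is eventually within $n^{-1/8}$ of its conditional mean. Both terms are $o(1/\log n)$. □

In all necessity proofs $X$ is uniform on $[0,1]$. Further coordinates can be taken independent of everything else and integrated out of the test.

We use two familiar devices: Baire's theorem, as in Dembo and Peres (1994), and randomization on cells so small that the sample rarely visits one twice, as in Devroye (1982) and Lee and Barber (2021). Given a test, an integer $N$ and $i\in\{0,1\}$, call a distribution $P$ of $(X,Y)$ *$(N,i)$-locked* if
$$|\mathbf E_P\varphi_n-i|\le1/3\qquad\text{for all }n\ge N .$$
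We say *locked* when $N$ and $i$ are understood. A limit in total variation of locked distributions is locked. If the test is consistent at a locked distribution, then the correct answer there is $i$.

**Lemma 2.** *Let $\mathcal S$ be a nonempty complete metric space and let $s\mapsto P_s$ be continuous in total variation. If $\mathbf E_{P_s}\varphi_n\to i$ for every $s$, then there is an $N$ such that $P_s$ is $(N,i)$-locked for all $s$ in some open ball.*

*Proof.* The sets $\{s:P_s\text{ is }(N,i)\text{-locked}\}$, $N\ge1$, are closed and cover $\mathcal S$. Apply Baire's theorem. □

Let $\zeta(X)$ be uniform on $[0,1]$; unless stated otherwise, $\zeta(x)=x$. Partition $[0,1]$ into finitely many intervals $I$ of length at most $\beta$, with left endpoints $s_I$. Let $U=(U_I)$ consist of independent uniform variables on $[0,1]$, and put
$$u(x)=\frac{\zeta(x)-s_I}{|I|}+U_I\pmod 1\qquad\text{if }\zeta(x)\in I .$$
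For every fixed value of $U$, the variable $u(X)$ is exactly uniform given $\zeta(X)\in I$.

**Lemma 3.** *Let $\nu_{x,u}$ be a Markov kernel. Let $P_U$ and $Q$ be the distributions under which $Y$, given $X=x$, has law $\nu_{x,u(x)}$ and $\int_0^1\nu_{x,u}\,du$, respectively. If every $P_U$ is $(N,i)$-locked, then*
$$|\mathbf E_Q\varphi_n-i|\le1/3+n^2\beta\qquad(n\ge N).$$

*Proof.* Outside an event of probability at most $n^2\beta$, the points $\zeta(X_1),\dots,\zeta(X_n)$ lie in different intervals. For such fixed design points and random $U$, the variables $u(X_1),\dots,u(X_n)$ are independent and uniform. The responses then have the same conditional law under the mixture of the $P_U^n$ as under $Q^n$. □

If the same $Q$ arises for arbitrarily small $\beta$, it is locked.

Write $P_{m,f}$ for the model with regression function $m$ and an independent error with density $f$. Suppose that $P_{m,f}$ is locked for all $m$ in the open ball of radius $r$ about $m_0$ in $L_p[0,1]$. Apply Lemma 3 to the regression functions $m_0(x)+\delta(u(x))$, where $\delta$ is the quantile function of $G$. This shows that
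$$P_{m_0,f*G}\ \text{ is locked whenever $G$ has mean zero and }|G|_p<r. \tag{2}$$

### 4.2 Proof of Theorem 1

By Lemma 1, for $p>2$ the statistic $S_n$ converges a.s. to $\sigma^2(f)$ and is eventually at least $\sigma^2(f)$. This proves sufficiency in (a), and sufficiency in (b) is trivial. For the rest of this section fix a consistent test and write $T=1_A$.

A *splitting* of $f\in\mathcal F_p$ is a measurable family $(\delta(u),f_u)$, $0\le u\le1$, of real numbers and densities with mean zero, such that
$$\int_0^1\delta(u)\,du=0,\qquad\int_0^1f_u\,du=f .$$
Its *result* is the density $g=\int_0^1f_u(\cdot-\delta(u))\,du$. The splitting is *$\eta$-small* if the $L_p[0,1]$ norm of $\delta$ and the integral $\int_0^1\|f_u-f\|\,du$ are both at most $\eta$. In that case $g\in\mathcal F_p$.

We also need a centering operation. Let $q\ge0$ have positive finite first absolute moments on both half-lines. Multiply $q$ by a constant on the half-line with the larger moment, so that the resulting function $q^\circ$ satisfies $0\le q^\circ\le q$ and $\int yq^\circ=0$. For $p<\infty$, dominated convergence gives
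$$0\le q_l\le f\in\mathcal F_p,\quad\|q_l-f\|\to0\quad\Longrightarrow\quad\int(1+|y|^p)(f-q_l^\circ)\,dy\to0. \tag{3}$$

**Lemma 4.** *Let $f\in\mathcal F_p$.*

*(a) There is an $\eta>0$ such that $T(g)=T(f)$ for the result $g$ of every $\eta$-small splitting of $f$.*

*(b) If $G$ has mean zero and $|G|_p<\infty$, then $T((1-\theta)f+\theta f*G)=T(f)$ for all sufficiently small $\theta>0$.*

*Proof.* (a) Let $\mathcal S$ be the set of pairs $(m,k)\in L_p[0,1]\times L_1([0,1]\times\mathbb R)$ such that, almost everywhere,
$$k\ge0,\qquad\int k(x,y)\,dy=1,\qquad\int yk(x,y)\,dy=0,\qquad\int_0^1k(x,y)\,dx=f(y).$$
This set is closed, hence complete. The third condition passes to limits because the fourth implies
$$\iint|y||k-k'|\le M\iint|k-k'|+2\int_{|y|>M}|y|f\qquad\text{for all }M.$$

To $(m,k)$ assign the distribution with density $k(x,y-m(x))$. It has regression function $m$ and error density $f$. It depends continuously on $(m,k)$ in total variation, by $L_1$-continuity of translations and dominated convergence. Lemma 2 gives a ball of distributions locked at the value $T(f)$.

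Averaging $k$ in $x$ over dyadic intervals preserves $\mathcal S$ and approximates $k$ in $L_1$. After shrinking the ball, we may therefore assume that its center $(m_0,k_0)$ satisfies $k_0(x,\cdot)=k_j$ on the $j$-th of $J$ intervals of equal length. The $k_j$ are densities with mean zero and average $f$.

We next decompose any density $h$ with mean zero that is close to $f$ in the same way. Put
$$q_j=\big(k_j\min\{1,h/f\}\big)^\circ,\qquad c_j=1-\int q_j,\qquad \rho=h-\frac1J\sum_jq_j .$$
Since $k_j\le Jf$, (3) with $p=1$ shows that these are defined for small $\|h-f\|$, and that $\max_jc_j\to0$ as $\|h-f\|\to0$. The function $\rho$ is nonnegative, has first moment zero, and has integral $c=J^{-1}\sum_jc_j$. Thus, with $0/0=0$,
$$h_j=q_j+(c_j/c)\rho$$
are densities with mean zero and average $h$, and $\|h_j-k_j\|\le2c_j$.

Now take an $\eta$-small splitting. If $\|f_u-f\|\le\sqrt\eta$, let $h_{j,u}$ be the densities just constructed from $h=f_u$. The remaining $u$ have measure at most $\sqrt\eta$; for them put $h_{j,u}=f_u$. In both cases $J^{-1}\sum_jh_{j,u}=f_u$.

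Use a partition in Lemma 3 that refines the $J$ intervals. For $x$ in the $j$-th interval set
$$m^U(x)=m_0(x)+\delta(u(x)),\qquad k^U(x,\cdot)=h_{j,u(x)} .$$
Since $u(X)$ is exactly uniform on each interval, $(m^U,k^U)\in\mathcal S$. Its distance from $(m_0,k_0)$ tends to zero with $\eta$, uniformly in the splitting, the partition and $U$. So for small $\eta$ all these distributions are locked, and by Lemma 3 so is $Q$.

Under $Q$, given $X=x$ in the $j$-th interval, $Y-m_0(x)$ has density $\int h_{j,u}(\cdot-\delta(u))\,du$, whose mean is zero. Thus $Q\in\mathcal P_p$ has regression function $m_0$ and error density $g$. Consistency at $Q$ gives $T(g)=T(f)$.

(b) For $p<\infty$ this is a special case of (a). For $p=\infty$ put $B_0=|G|_\infty$. Apply Lemma 2 to the models $P_{m,f}$ with $|m|\le B_0$, using the $L_1$ metric for $m$. We obtain a locked ball with center $m_0$ and radius $r$.

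Let $2B_0\theta<r$ and let $\delta$ be the quantile function of $G$. Replacing $m_0(x)$ by $\delta(u(x))$ on $[0,\theta]$ keeps us in the ball. The locked distribution $Q$ from Lemma 3 has conditional error density $f*G$ on $[0,\theta]$ and $f$ elsewhere. □

The central step is to show that small splittings produce, exactly, all perturbations in a parabolic region above $f$.

**Lemma 5.** *Let $f\in\mathcal F_p$ satisfy $f\ge c>0$ on $[-3M,3M]$. There is a $\gamma>0$ such that $f+w\in\mathcal F_p$ and $T(f+w)=T(f)$ for every measurable $w$ that vanishes outside $[-M,M]$ and satisfies*
$$\int w=\int yw=0,\qquad0<\tau:=\int y^2w<\gamma,\qquad\sup|w|\le\gamma\sqrt\tau .$$

*Proof.* Take $\eta$ from Lemma 4(a), and fix $0<\theta<\min\{1,\eta/4,4Mc\}$. Let $b$ be the uniform density on $[-2M,2M]$. Fix a Lipschitz function $e$ that vanishes outside $[-M,M]$ and has $\int e=0$ and $\int ye=1$. Constants $C$ below depend only on $M$, $\theta$ and $e$.

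Let $\kappa$ be the equal mixture of four laws: the point masses $\mathsf D_{-a},\mathsf D_0,\mathsf D_a$ and the uniform law on $[-a,a]$. Choose $a>0$ so that
$$\theta\int s^2\kappa(ds)=\frac{7\theta a^2}{12}=\tau .$$
For small $\gamma$ we have $a\le\min\{\eta,M/2\}$. Define
$$w_0(y)=\theta\int\frac s2\,e(y-s)\,\kappa(ds),\qquad w_1=w-w_0,\qquad W(y)=\int_{-\infty}^yw_1 .$$
The moments of $w_0$ of orders $0,1,2$ are $0,0,\tau$, so those of $w_1$ all vanish. It follows that $w_1$ and $W$ vanish outside $[-3M/2,3M/2]$. Integration by parts gives $\int W=\int yW=0$.

Since $\kappa$ has mean zero and $e$ is Lipschitz, $\sup|w_0|\le C\tau$. Hence
$$\sup|w_1|\le\gamma\sqrt\tau+C\tau,\qquad\frac{\sup|W|}a\le C(\gamma+\sqrt\gamma). \tag{4}$$

Let $\mathsf U$ be the uniform law on $[0,a]$. Let $\chi_1$ and $\chi_2$ be the densities of the signed measures $\mathsf D_0-\mathsf U$ and $\mathsf D_0-\mathsf D_a$ with respect to $\kappa$. Both are bounded by $8$ in absolute value. For $|s|\le a$ put
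$$b_s(y)=b\Big(y+\frac s2\Big)+\frac s2\,e(y)+\frac{\chi_1(s)}\theta\,w_1(y)+\frac{\chi_2(s)}{\theta a}\,W(y).$$
Then $\int b_s=1$ and $\int yb_s=-s/2+s/2=0$. The last three terms vanish outside $[-3M/2,3M/2]$, and on that interval the first term equals $1/(4M)$. By (4), every $b_s$ is a density when $\gamma$ is small.

The average of these densities is
$$\bar b=\int b_s\,\kappa(ds)=\int b(\cdot+s/2)\,\kappa(ds).$$
It is at most $1/(4M)$ and vanishes outside $[-3M,3M]$. So $f_*=(f-\theta\bar b)/(1-\theta)$ is a density with mean zero.

Consider the splitting of $f$ that takes the pair $(0,f_*)$ with probability $1-\theta$, and otherwise takes $(s,b_s)$ with $s$ distributed as $\kappa$. Its shifts are bounded by $a$, and its densities have average distance at most $4\theta$ from $f$. It is therefore $\eta$-small. By the symmetry of $\kappa$,
$$\theta\int b_s(y-s)\,\kappa(ds)=\theta\bar b(y)+w_0(y)+w_1(y)-\frac1a\int_0^aw_1(y-s)\,ds+\frac{W(y)-W(y-a)}a .$$
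The last two terms cancel. The result of the splitting is thus $(1-\theta)f_*+\theta\bar b+w=f+w$, and Lemma 4(a) applies. □

Now let $f,g\in\mathcal F_p$. If $p\ge2$, assume that $\sigma^2(f)=\sigma^2(g)$. The first three steps below show that $T(f)=T(g)$.

*First step: reduction to the case where $g-f$ has bounded support and $\int y^2(g-f)=0$.*

For $p=\infty$ there is nothing to do. For $p<\infty$, restrict $f$ and $g$ to $[-M,M]$ and center the restrictions. Multiply them by constants smaller than one, and tending to one as $M\to\infty$, so that their masses agree. By (3) we obtain
$$f=(1-\theta)f_0+\theta f_1,\qquad g=(1-\theta)g_0+\theta g_1 .$$
Here all four components are densities with mean zero, $f_0$ and $g_0$ have bounded support, and
$$\theta\to0,\qquad\theta\int|y|^p(f_1+g_1)\to0\qquad(M\to\infty).$$

Put $s=|\sigma^2(f_0)-\sigma^2(g_0)|$. There is a law $G$ with bounded support, mean zero and variance $s$ such that $|G|_p\to0$ as $M\to\infty$. If $p\ge2$, then $s\to0$, and we take equal masses at $\pm\sqrt s$. If $p<2$, we put mass $s/(2L^2)$ at each of $\pm L$ and the rest at zero. Then $|G|_p^p=sL^{p-2}$, and we choose $L$ large.

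Suppose that $\sigma^2(f_0)\le\sigma^2(g_0)$; the other case is symmetric. The densities
$$f'=(1-\theta)f_0*G+\theta f_1*g_1,\qquad g'=(1-\theta)g_0+\theta g_1*f_1$$
are results of splittings of $f$ and $g$. For $f'$, the component $f_0$ receives a shift with law $G$ and the component $f_1$ receives a shift with density $g_1$; the splitting for $g'$ is analogous. Both splittings become arbitrarily small as $M\to\infty$. So $T(f')=T(f)$ and $T(g')=T(g)$ for large $M$. The difference $g'-f'$ has the required properties.

*Second step: reduction to the case where, in addition, $g-f$ is bounded and vanishes outside $[-M,M]$, and $f,g\ge c>0$ on $[-3M,3M]$.*

Convolve $f$ and $g$ with the same narrow centered uniform density. By Lemma 4(a) this does not change $T$. The difference is now bounded and vanishes outside some interval $[-M,M]$.

Let $\mathsf U_L$ be the uniform law on $[-L,L]$. For large $L$ the density $q=f*g*\mathsf U_L$ is at least $1/(4L)$ on $[-3M,3M]$. Replace $f$ and $g$ by $(1-\theta)f+\theta q$ and $(1-\theta)g+\theta q$. By Lemma 4(b), this does not change $T$ if $\theta$ is small. After both operations the moments of $g-f$ of orders $0,1,2$ still vanish.

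*Third step: $T(f)=T(g)$.*

Suppose not. Fix a bounded function $z$ that vanishes outside $[-M,M]$ and has moments $0,0,1$ of orders $0,1,2$. For small $t_0$ the functions
$$f_{\lambda,t}=f+\lambda(g-f)+tz\qquad(0\le\lambda\le1,\ 0\le t<t_0)$$
belong to $\mathcal F_p$ and are at least $c/2$ on $[-3M,3M]$.

If $|\lambda'-\lambda|<\tau^{3/4}$, then $f_{\lambda',t+\tau}-f_{\lambda,t}$ has second moment $\tau$ and supremum norm $O(\tau^{3/4})$. By Lemma 5 there is a $\gamma(\lambda,t)>0$ such that, within the parameter range,
$$T(f_{\lambda',t+\tau})=T(f_{\lambda,t})\qquad\text{if }0<\tau<\gamma(\lambda,t)\text{ and }|\lambda'-\lambda|<\tau^{3/4}. \tag{5}$$

Apply (5) at $(0,0)$ and $(1,0)$. After decreasing $t_0$, we get $T(f_{0,t})\ne T(f_{1,t})$ for all $t\in(0,t_0)$. Since $[0,1]$ is connected, for each such $t$ there is a point $\lambda(t)$ at which $\lambda\mapsto T(f_{\lambda,t})$ is not locally constant. Put $\gamma(t)=\gamma(\lambda(t),t)$. Then (5) forces
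$$|\lambda(t')-\lambda(t)|\ge(t'-t)^{3/4}\qquad\text{if }0<t'-t<\gamma(t). \tag{6}$$

No function has this property. This is a weak form of the Denjoy–Young–Saks theorem (see Saks (1937)), and it has a short direct proof. The interval $(0,t_0)$ is a countable union of sets $E$ with $\operatorname{diam}E<\inf_E\gamma$. One of them has outer Lebesgue measure $\mu>0$.

For any integer $l$, take a maximal subset of this $E$ with mutual distances at least $1/l$. The intervals of radius $1/l$ about its points cover $E$, so it has at least $\mu l/2$ points. By (6), the values of $\lambda(\cdot)$ at these points have mutual distances at least $l^{-3/4}$. They lie in $[0,1]$, so
$$\mu l/2\le l^{3/4}+1 .$$
This is false for large $l$. Hence $T(f)=T(g)$.

*Fourth step: conclusion.*

For $p<2$ we have shown that $T$ is constant. For $p\ge2$ we have shown that $T(f)=1_B(\sigma^2(f))$ for some $B\subseteq(0,\infty)$. Convolution with equal masses at $\pm a$ adds $a^2$ to the variance, and by Lemma 4(a) it preserves $T(f)$ for small $a$. So $1_B$ is right-continuous, which proves (a).

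It remains to show that $1_B$ is also left-continuous when $p=2$. We hide variance in the tails, much as Dembo and Peres (1994) do for the mean. Fix $v>0$. The set $\{f\in\mathcal F_2:\sigma^2(f)=v\}$ is complete under the distance $\int(1+y^2)|f-g|$. Lemma 2, applied to the models $P_{0,f}$, gives a ball with some center $f_0$ that is locked at the value $1_B(v)$.

Let $g=c^{-1}f_0(\cdot/c)$ with $c<1$. Then $g\to f_0$ in this distance as $c\uparrow1$. For large $L$ put
$$g_L=(1-\theta_L)g+\theta_L\frac{1_{[-L,L]}}{2L},\qquad\theta_L=\frac{v-c^2v}{L^2/3-c^2v}.$$
Then $\sigma^2(g_L)=v$ and $\limsup_L\int(1+y^2)|g_L-g|\le v-c^2v$. So for $c$ close to one, $g_L$ lies in the ball for all large $L$. Since $\|g_L-g\|\to0$, the distribution $P_{0,g}$ is locked, and $1_B(c^2v)=1_B(v)$.

Thus $1_B$ is continuous on $(0,\infty)$, hence constant. All distributions used in the proof have a uniform design and a joint density, which gives the last assertion of the theorem. □

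### 4.3 Proof of Theorem 2

*Necessity.* Let $T=1_A$. For each $f\in\mathcal F_p$ apply Lemma 2 to the models $P_{m,f}$, $m\in L_p[0,1]$. Since this space is separable, the ball can be chosen from a fixed countable family.

We obtain a countable cover of $\mathcal F_p$ by sets $C_j$. The members of $C_j$ share the value $i_j=T(f)$, the integer $N_j$, and a locked ball with center $m_{0,j}$ and radius $2a_j$. Let $D_j$ be the closure in $\mathcal F_p$ of
$$\{f*G:\ f\in C_j,\ G\text{ has mean zero},\ |G|_p\le a_j\}.$$
Property (1) holds by construction. It remains to show that $T=i_j$ on $D_j$.

Let $g\in D_j$ be the weak limit of densities $f^{(l)}*G_l$ from the displayed set. Let $\Phi_t$ be the centered normal law with variance $t$, where $|\Phi_t|_p<a_j$. By (2), the models with regression function $m_{0,j}$ and independent error density $f^{(l)}*G_l*\Phi_t$ are $(N_j,i_j)$-locked.

These densities converge pointwise to $g*\Phi_t$, and hence in $L_1$ by Scheffé's lemma. The limit model is locked, so $T(g*\Phi_t)=i_j$ for all small $t$. But $g$ itself belongs to some $C_{j'}$, and (2) gives $T(g*\Phi_t)=T(g)$ for small $t$. Therefore $T(g)=i_j$.

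*Sufficiency.* Given $\mathcal D_{n'}$, the residuals minus their conditional mean are i.i.d. with density $f*G_n$. Here $G_n$ is the centered law of $m(X)-m_{n'}(X)$, and $|G_n|_p\to0$ a.s. by Lemma 1(a).

Let $c_n$ be the average of the residuals truncated at $\pm n^{1/4}$. The truncation bias is $O(n^{-(p-1)/4})$, and Hoeffding's inequality shows that $c_n$ differs from the conditional mean of the residuals by $o(1/\log n)$ a.s. Let $\hat F_n$ be the empirical law of the $\hat\epsilon_j-c_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, eventually
$$d_L(\hat F_n,f*G_n)\le1/\log n. \tag{7}$$
In particular, $d_L(\hat F_n,f)\to0$ a.s.

Let $j_n$ be the least $j$ with $d_L(\hat F_n,D_j)\le1/\log n$. Decide for $A$ if $j_n$ exists and $D_{j_n}\subseteq A$. Let $j^*$ be an index for $f$ as in (1). By (7), eventually $j_n\le j^*$. Each of the finitely many $j\le j^*$ with $f\notin D_j$ has $d_L(f,D_j)>0$ and is eventually not chosen. So eventually $f\in D_{j_n}$, and the decision is correct.

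*Closed sets.* The stated condition is necessary because the set $D_j$ in (1) contains $f$, and is therefore contained in $A$ when $f\in A$. For sufficiency use the closed sets $A$ and $\{g:d_L(g,A)\ge1/j\}$, $j\ge1$. □

### 4.4 Proof of Theorem 3

Clearly (ii) implies (iii). The symmetric densities form a closed set, so (iv) implies (v).

Assume (i). Then $\sigma^2(f)$ is isolated from the right in $V$, and Lemma 1 shows that eventually $v_n=\sigma^2(f)$. Hence
$$R_n\to0\ \text{ a.s.},\qquad r_n+1/\log n\le R_n\ \text{ eventually}. \tag{8}$$

*(i) implies (ii).* By (8) and the definition of $H_n$, almost surely $H_n\to0$, $nH_n\to\infty$ and $R_n/H_n^2\to0$.

Let $\bar f_{n,h}$ be the kernel estimate with bandwidth $h$ computed from the true errors of the second part of the sample. Put $e_n(h)=\mathbf E\|\bar f_{n,h}-f\|$. By McDiarmid's (1989) inequality, $\|\bar f_{n,h}-f\|$ deviates from $e_n(h)$ by more than $\beta$ with probability at most $2\exp(-n''\beta^2/2)$. The bandwidth $H_n$ belongs to $\{1,1/2,\dots,1/n\}$, so a union bound gives
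$$\|\bar f_{n,H_n}-f\|-e_n(H_n)\to0\quad\text{a.s.}$$
Moreover $e_n(h_n)\to0$ for every sequence with $h_n\to0$ and $nh_n\to\infty$ (Devroye and Györfi (1985), Chapter 3, Theorem 1). Applied to each realization of $(H_n)$, this yields $\|\bar f_{n,H_n}-f\|\to0$ a.s.

We compare the two kernel estimates as in Bott et al. (2013). For each $\beta>0$ there is a $C_\beta$ with $\|K(\cdot-s)-K\|\le\beta+C_\beta\min\{s^2,1\}$ for all $s$. Put $\Delta_j=(m-m_{n'})(X_{n'+j})$. Since $H_n\le1$,
$$\|f_n-\bar f_{n,H_n}\|\le\beta+\frac{C_\beta}{H_n^2}\cdot\frac1{n''}\sum_{j=1}^{n''}\min\{\Delta_j^2,1\}.$$
By Hoeffding's inequality and (8), the last average is eventually at most $R_n$. The right side therefore tends to $\beta$, which was arbitrary.

*(i) implies (iv).* Let $F_n$ be the empirical law of the residuals. By Markov's inequality, their conditional law is within Lévy distance $r_n^{1/3}$ of $f$. With (8) and the Dvoretzky–Kiefer–Wolfowitz inequality, this gives $d_L(F_n,f)\le2R_n^{1/3}$ eventually. For closed $A$, the test that decides for $A$ when $d_L(F_n,A)\le2R_n^{1/3}$ is thus eventually correct.

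For the remaining implications suppose that (i) fails, so that $v^{(l)}\downarrow v$ strictly, with all terms and the limit in $V$.

*Then (v) fails.* Suppose that a consistent test exists. Let $f$ be the centered uniform density with variance $v$. Apply Lemma 2 to $P_{m,f}$, $m\in L_\infty[0,1]$.

Let $G_l$ have mass $1/3$ at $2a_l$ and mass $2/3$ at $-a_l$, where $2a_l^2=v^{(l)}-v$. By (2), for large $l$ the model $P_{m_0,f*G_l}$ is locked at the answer "symmetric". It belongs to $\mathcal P_p(V)$, but its error has third moment $2a_l^3\ne0$. This is a contradiction.

*Then (iii) fails.* After rescaling $Y$ we may assume that $v=2/3$. Consider responses $Y\in\{-1,1\}$, so that the distribution is determined by $m$. If $m(X)$ has density $q$ on $[-1,1]$, then $\epsilon$ has density
$$f_q(y)=\Big(1-\frac{|y|}2\Big)\big(q(1-y)+q(-1-y)\big),\qquad|y|\le2 .$$
Its variance is $1-\mathbf E\,m(X)^2$, and $\|f_q-f_{q'}\|=\|q-q'\|$.

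Let $q_0$ be uniform on $[-1,1]$, and let $\mathcal S$ be the closed subset of $L_1[0,1]$ on which $m(X)$ has density $q_0$. Suppose that $\tilde f_n$ is consistent. Apply Lemma 2 on $\mathcal S$ to
$$\varphi_n=1\{\|\tilde f_n-f_{q_0}\|\le1/3\}.$$
We obtain a ball with center $m_0$ and radius $r$ that is locked at the value $1$.

Divide $[-1,1]$ into blocks of length $2a$, with one shorter block if necessary, and denote their lengths by $2a_j$. Let $\psi$ contract each block toward its midpoint by the factor $1/2$. Let $Q$ be the model with regression function $\psi\circ m_0$.

The density $q$ of $\psi(m_0(X))$ equals one on the middle half of each block and zero elsewhere. Hence
$$\|f_q-f_{q_0}\|=1,\qquad\sigma^2(f_q)=v+\frac14\sum_ja_j^3 .$$
The sum is positive, continuous in $a$, and tends to zero with $a$. We can therefore choose $a<r/2$ such that $\sigma^2(f_q)=v^{(l)}$ for some $l$. Then $Q\in\mathcal P_p(V)$, and consistency gives $\mathbf E_Q\varphi_n\to0$.

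We show that $Q$ is nevertheless locked at $1$. Subdivide the blocks into intervals $I$ of length at most $2\beta$. For $I$ in the $j$-th block let $\nu_I$ be the uniform law on
$$\big(\psi(I)-a_j/2\big)\cup\big(\psi(I)+a_j/2\big).$$
This set has measure $|I|$, and as $I$ varies these sets tile the block. The mean of $\nu_I$ is the midpoint of $\psi(I)$.

Use Lemma 3 with $\zeta=(m_0+1)/2$ and the corresponding partition of $[0,1]$. If $m_0(x)\in I$, let $m^U(x)$ be the $u(x)$-quantile of $\nu_I$. Then $m^U\in\mathcal S$ and $|m^U-m_0|\le2a<r$, so all these models are locked.

The averaged model of Lemma 3 has a regression function within $\beta$ of $\psi\circ m_0$. It therefore converges to $Q$ in total variation as $\beta\to0$, and $\mathbf E_Q\varphi_n\ge2/3$ for all $n\ge N$. This contradiction completes the proof. □
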